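\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Optimal interpolation of a function of a matrix]{Optimal approximation\\ of a function of a matrix\\ by an interpolation polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 30E10, 41A05, 41A50}

\keywords{function of a matrix, interpolation polynomial, best approximation, numerical range}


\begin{abstract}
Let $A$ be a square complex matrix whose numerical range lies in a compact convex set $K$ (not a single point), $K_R$ be the set bounded by the level curve of index $R>1$ of the exterior conformal map of $K$, and $f$ be analytic in a neighborhood of $K_R$. It is proved that for every $n$ there are $n$ points in $K_R$ (depending on $f$ and $A$) whose interpolation polynomial $p$ satisfies, in the spectral norm,
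\begin{equation*}
\lVert f(A)-p(A)\rVert\le\frac{R+1}{R-1}\,\min_{\deg q<n}\lVert f(A)-q(A)\rVert .
\end{equation*}
A similar estimate, with a constant independent of $f$ and $n$, holds for any norm and any compact neighborhood of the spectrum. The best approximation is attained exactly by interpolation in the disc $|z|\le\lVert A\rVert$ for $e^A$ if $2\lVert A\rVert\le n+1$, and by interpolation in the right half-plane for $\log A$ and $A^{\pm1/2}$ if $A+A^*$ is positive definite.
\end{abstract}

\maketitle

\section*{Introduction}
Many methods of calculating a function $f$ of a large matrix $A$ replace $f$ by the polynomial $p$ that interpolates it at some points $z_1$, \dots, $z_n$, see~\cite{Higham08,Moret-Novati,Saad92}. Kurbatov and Kurbatova~\cite{KK} proved that
\begin{equation}\label{e:KK}
\lVert f(A)-p(A)\rVert\le\frac1{n!}
\max_{t,\,\mu}\bigl\lVert\Omega(A)f^{(n)}\bigl((1-t)\mu\mathbf1+tA\bigr)\bigr\rVert
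\end{equation}
if $f$ is analytic near the convex hull of the points and the spectrum. Here $\Omega(z)=\prod_{k}(z-z_k)$, $t\in[0,1]$, and $\mu$ runs over the convex hull of the points. They suggested using~\eqref{e:KK} for an optimal choice of the points. In this paper, we find out what an optimal choice can achieve. Namely, we compare interpolation at points near the numerical range or the spectrum with the best approximation
\begin{equation*}
E_n(f,A)=\min_{q\in\mathcal P_n}\lVert f(A)-q(A)\rVert,
\end{equation*}
where $\mathcal P_n$ is the space of polynomials of degree less than $n$.

We show that the loss is at most a constant factor (Theorems~\ref{t:main} and~\ref{t:any norm}). The function needs only to be analytic near the set from which the points are taken, the matrix need not be normal, and the constant depends neither on $f$ nor on $n$. Then we give a condition on $f^{(n+1)}/f^{(n)}$ in a disc under which there is no loss at all (Theorem~\ref{t:exact}). This condition is also necessary if the $n$-th divided differences of $f$ do not vanish in the disc (Theorem~\ref{t:converse}).

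For a real function on an interval, polynomials of best approximation do interpolate, because the error must change its sign; see~\cite{Motzkin-Walsh}. This argument is not available in the complex plane, and the conclusion is false there (Example~\ref{ex:not exact}). The classical complex result concerns $f(z)=z^n$. It is Fej\'er's theorem~\cite{Fejer} on the zeros of extremal polynomials; Theorem~\ref{t:exact} extends its version for a disc to other functions. The quantity $E_n(f,A)$ for polynomial $f$ was studied in~\cite{Greenbaum-Trefethen,Liesen-Tichy}.

The usual estimates for general $f$, see, e.g.,~\cite{Beckermann-Reichel,Moret-Novati}, compare the error with the best uniform approximation of $f$ on a set containing the numerical range. The latter may exceed $E_n(f,A)$ by an arbitrary factor. For interpolation at the Ritz values, the error was compared with the best approximation of $f(A)b$ itself in~\cite{Amsel,Chen-Persson,Schweitzer}. These results are about a specific algorithm, Hermitian matrices, and special classes of functions. Ours apply to all matrices and all analytic functions, but they only assert that good points exist. In this generality the points have to depend on $f$ (Example~\ref{ex:depends}).

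In Section~\ref{s:estimate}, we prove the estimate and its variants. In Section~\ref{s:exact}, we treat the case of no loss and apply it to the exponential, the logarithm, and the powers. In Section~\ref{s:examples}, we show that the assumptions are essential.

\section{The estimate}\label{s:estimate}
Points of interpolation may repeat; then the interpolation is understood in the sense of Hermite. Thus $p\in\mathcal P_n$ is an interpolation polynomial of $f$ with $n$ points in a set $D$ if and only if $f-p$ has at least $n$ zeros in $D$, counted with multiplicities. We denote by $W(A)$ the numerical range of $A$ and by $\lVert\cdot\rVert_{2\to2}$ the spectral norm. The letter $X$ stands for a matrix with as many rows as $A$; the main cases are $X=\mathbf1$ and a column $X=b$. Every unitarily invariant norm satisfies $\lVert MX\rVert\le\lVert M\rVert_{2\to2}\lVert X\rVert$.

Let $K\subset\mathbb C$ be a compact convex set with more than one point. Let $\Phi$ map its exterior conformally onto $|w|>1$, with $\Phi(\infty)=\infty$. For $R>1$, we denote by $K_R$ the compact set bounded by the curve $|\Phi(z)|=R$. If $K$ is a disc, then $K_R$ is the concentric disc with the radius multiplied by $R$. If $K$ is a segment, then $K_R$ is bounded by a Bernstein ellipse.

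\begin{theorem}\label{t:main}
Let $R>1$, $f$ be analytic in a neighborhood of $K_R$, $n\ge1$, and $q\in\mathcal P_n$. Then there are points $z_1,\dots,z_n\in K_R$ whose interpolation polynomial $p$ satisfies
\begin{equation}\label{e:main}
\bigl\lVert\bigl(f(A)-p(A)\bigr)X\bigr\rVert\le\frac{R+1}{R-1}\,\bigl\lVert\bigl(f(A)-q(A)\bigr)X\bigr\rVert
\end{equation}
for all square matrices $A$ with $W(A)\subset K$, all $X$, and all unitarily invariant norms. In particular, for a given matrix and a given norm of this kind,
\begin{equation*}
E_n(f,A)\le\min_{z_1,\dots,z_n\in K_R}\lVert f(A)-p(A)\rVert\le\frac{R+1}{R-1}\,E_n(f,A).
\end{equation*}
If $A$ and $X$ are given and the norm is the Frobenius {\rm(}Euclidean{\rm)} one, the points can be chosen so that~\eqref{e:main} holds with the constant $\sqrt{(R^2+3)/(R^2-1)}$.
\end{theorem}

We look for $p$ such that $f-p=h\,(f-q)$ with a moderate analytic factor $h$. The points will be random. The calculation of moments in the next lemma is that of Ermakov and Zolotukhin~\cite{Ermakov-Zolotukhin}; see also~\cite{Gautier} and, for volume sampling in linear regression,~\cite{Derezinski-Warmuth}. Applied to the error itself, it gives a factor $n+1$ in the mean square. We apply it to the \emph{relative} error $h$. Since $h$ is analytic, the Bessel inequality then removes the dependence on $n$.

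\begin{lemma}\label{l:random}
Let $D\subset\mathbb C$ be compact, $\nu$ be a probability measure on $D$ without atoms, $f$ be analytic in a neighborhood of $D$, and $q\in\mathcal P_n$. Then there are random points $z_1,\dots,z_n\in D$ whose interpolation polynomial $p$ satisfies
\begin{equation}\label{e:factor}
f-p=h\,(f-q),
\end{equation}
where $h$ is analytic in a neighborhood of $D$ and
\begin{equation}\label{e:moment}
\mathbb E\,|\langle h,g\rangle|^2\le\lVert g\rVert^2\qquad\text{for all }g\in L_2(\nu).
\end{equation}
\end{lemma}

\begin{proof}
If $f-q$ has at least $n$ zeros in $D$, we take $n$ of them; then $p=q$ and $h=1$. Otherwise $f-q=\omega r$, where $\omega$ is a polynomial of degree $k<n$ with zeros in $D$, and $r$ is analytic and has no zeros in a neighborhood of $D$. We put $m=n-k$ and
\begin{equation*}
V=\{\,s/r:\ s\in\mathcal P_m\,\}.
\end{equation*}
Let $x_1,\dots,x_m\in D$ be distinct, and let $s\in\mathcal P_m$ interpolate $r$ at these points. We set $p=q+\omega s$ and $h=1-s/r$. Then $p\in\mathcal P_n$ and
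\begin{equation*}
f-p=\omega\,(r-s)=h\,(f-q).
\end{equation*}
Hence $p$ interpolates $f$ at the $n$ points formed by the zeros of $\omega$ and $x_1,\dots,x_m$. The function $h$ is the only element of $1+V$ that vanishes at $x_1,\dots,x_m$.

Since $\nu$ has no atoms, $V$ is an $m$-dimensional subspace of $L_2(\nu)$. Let $e_1,\dots,e_m$ be its orthonormal basis, and let $e_0$ be the element of $1+V$ orthogonal to $V$. Clearly, $d=\lVert e_0\rVert\le1$. We put
\begin{equation*}
\Delta_0=\det\bigl(e_i(x_j)\bigr)_{i,j=1}^m
\end{equation*}
and denote by $\Delta_i$, $1\le i\le m$, the same determinant with $e_i$ replaced by $e_0$. The determinant $\Delta_0$ vanishes only if two points coincide, which is a set of $\nu^m$-measure zero. By Cramer's rule,
\begin{equation*}
h=e_0-\sum_{i=1}^m c_ie_i,\qquad c_i=\Delta_i/\Delta_0.
\end{equation*}
Expanding the determinants, one obtains the Andr\'eief identity
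\begin{equation*}
\frac1{m!}\int_{D^m}\det\bigl(u_i(x_j)\bigr)\,\overline{\det\bigl(v_i(x_j)\bigr)}\,d\nu^m=\det\bigl(\langle u_i,v_j\rangle\bigr).
\end{equation*}
It shows that $|\Delta_0|^2/m!$ is a probability density with respect to $\nu^m$. We choose $(x_1,\dots,x_m)$ with this density. The functions $e_0,\dots,e_m$ are mutually orthogonal, so the same identity gives
\begin{equation*}
\mathbb E\,c_i=\frac1{m!}\int\Delta_i\overline{\Delta_0}\,d\nu^m=0,\qquad
\mathbb E\,c_i\overline{c_j}=\frac1{m!}\int\Delta_i\overline{\Delta_j}\,d\nu^m=d^2\delta_{ij}.
\end{equation*}
Therefore, by the Bessel inequality,
\begin{equation*}
\mathbb E\,|\langle h,g\rangle|^2=|\langle e_0,g\rangle|^2+d^2\sum_{i=1}^m|\langle e_i,g\rangle|^2\le d^2\lVert g\rVert^2\le\lVert g\rVert^2.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We apply Lemma~\ref{l:random} with $D=K_R$. As $\nu$ we take the image under $\Phi^{-1}$ of the normalized arc length on the circle $|w|=R$. The functions $g_k=(\Phi/R)^k$, $k\ge0$, are orthonormal in $L_2(\nu)$. Let $F_k$ be the Faber polynomials of $K$, i.e., the polynomial parts of $\Phi^k$ at infinity. It is well known~\cite{Suetin} that
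\begin{equation*}
h=\sum_{k=0}^\infty a_kR^{-k}F_k,\qquad a_k=\langle h,g_k\rangle,
\end{equation*}
and the series converges uniformly in a neighborhood of $K$. We have $F_0=1$. By Beckermann's theorem~\cite{Beckermann05}, $\lVert F_k(A)\rVert_{2\to2}\le2$ for all $k$ whenever $K$ is convex and contains $W(A)$. Hence for all such $A$
\begin{equation*}
\lVert h(A)\rVert_{2\to2}\le|a_0|+2\sum_{k=1}^\infty|a_k|R^{-k}.
\end{equation*}
By~\eqref{e:moment}, $\mathbb E|a_k|\le1$. So the expectation of the right side is at most
\begin{equation*}
1+\frac2{R-1}=\frac{R+1}{R-1},
\end{equation*}
and for some choice of the points the right side itself does not exceed this number. Now~\eqref{e:main} follows from~\eqref{e:factor}.

Let $A$ and $X$ be given, and let $Y=(f(A)-q(A))X$. The entry $(i,j)$ of $h(A)Y$ is the inner product of $h$ and the function $\sum_kR^{-k}\,\overline{(F_k(A)Y)_{ij}}\,g_k$. Applying~\eqref{e:moment} to each entry and summing, we obtain for the Frobenius norm
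\begin{equation*}
\mathbb E\lVert h(A)Y\rVert^2\le\sum_{k=0}^\infty R^{-2k}\lVert F_k(A)Y\rVert^2\le\Bigl(1+\frac4{R^2-1}\Bigr)\lVert Y\rVert^2.\qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{r:points}
Once $q$ is known, the points are easy to describe. One keeps the zeros of $f-q$ in $K_R$. If there are fewer than $n$ of them, the others are drawn on the boundary of $K_R$ with the density proportional to
\begin{equation*}
\prod_{i<j}|x_i-x_j|^2\prod_j|r(x_j)|^{-2}.
\end{equation*}
By the Markov inequality, one draw gives~\eqref{e:main} with the doubled constant with probability at least $1/2$.
\end{remark}

Neither convexity nor unitary invariance is needed for a constant independent of $f$ and $n$. For an arbitrary norm on the space of square matrices of a given size, we put $\lVert M\rVert_\circ=\max_{\lVert Y\rVert=1}\lVert MY\rVert$. For an induced norm, $\lVert M\rVert_\circ=\lVert M\rVert$.

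\begin{theorem}\label{t:any norm}
Let $A$ be a square matrix, $\lVert\cdot\rVert$ be any norm, and $D$ be a compact set whose interior contains the spectrum of $A$. Then there is a constant $C$ such that for all $n\ge1$ and all $f$ analytic in a neighborhood of $D$
\begin{equation*}
\min_{z_1,\dots,z_n\in D}\lVert f(A)-p(A)\rVert\le C\,E_n(f,A).
\end{equation*}
Namely, let a contour $\Gamma$ bound a neighborhood of the spectrum contained in $D$, let $\varepsilon>0$ be the distance from $\Gamma$ to $\mathbb C\setminus D$, and let $|D|$ be the area of $D$. Then one can take
\begin{equation*}
C=\frac{\sqrt{|D|/\pi}}{2\pi\varepsilon}\int_\Gamma\lVert(z\mathbf1-A)^{-1}\rVert_\circ\,|dz|.
\end{equation*}
If $D$ is a disc with the center $c$ and the radius at least $R\lVert A-c\mathbf1\rVert_\circ$, where $R>1$, one can take $C=R/(R-1)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{l:random} to a polynomial $q$ of best approximation. By~\eqref{e:factor}, it is enough to show that $\mathbb E\lVert h(A)\rVert_\circ\le C$.

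Let $\nu$ be the normalized area on $D$. For $z\in\Gamma$, the value $h(z)$ is the mean of $h$ over the disc of radius $\varepsilon$ with the center $z$. Thus $h(z)=\langle h,g\rangle$, where $\lVert g\rVert^2=|D|/(\pi\varepsilon^2)$. By~\eqref{e:moment}, $\mathbb E|h(z)|\le\sqrt{|D|/\pi}/\varepsilon$. It remains to use the formula
\begin{equation*}
h(A)=\frac1{2\pi i}\int_\Gamma h(z)(z\mathbf1-A)^{-1}\,dz.
\end{equation*}

For a disc of radius $\rho$, we take as $\nu$ the normalized arc length on its boundary. Then $h(z)=\sum_ka_k(z-c)^k/\rho^k$ with $\mathbb E|a_k|\le1$. Therefore $\mathbb E\lVert h(A)\rVert_\circ\le\sum_{k\ge0}R^{-k}=R/(R-1)$.
\end{proof}

The same conclusion is valid for rational approximation with any denominator.

\begin{corollary}\label{c:rational}
Let the assumptions of Theorem~\ref{t:main} hold, and let $Q$ be a polynomial without zeros in $K_R$. Then there is $p\in\mathcal P_n$ such that $p/Q$ interpolates $f$ at $n$ points of $K_R$, and~\eqref{e:main} holds with $p/Q$ and $q/Q$ in place of $p$ and $q$.
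\end{corollary}

\begin{proof}
We apply Theorem~\ref{t:main} to the function $Qf$ and the matrix $Q(A)^{-1}X$.
\end{proof}

\begin{remark}\label{r:R=1}
Suppose that the points must lie in $K$ itself and $f$ is analytic near $K$. Then~\eqref{e:main} holds with the constant $(1+\sqrt2)(n+1)$, and with the constant $n+1$ for normal $A$. Indeed, in the proof of Lemma~\ref{l:random} with $D=K$, let $x_1,\dots,x_m$ maximize $|\Delta_0|$ (weighted Fekete points). By Cramer's rule, the functions $\ell_j\in V$ with $\ell_j(x_i)=\delta_{ij}$ satisfy $|\ell_j|\le1$ on $K$. Hence $|h|=|1-\sum_j\ell_j|\le n+1$ on $K$. Finally, $\lVert h(A)\rVert_{2\to2}\le(1+\sqrt2)\max_{W(A)}|h|$ by~\cite{Crouzeix-Palencia}. Example~\ref{ex:R=1} shows that the factor $n+1$ cannot be reduced.
\end{remark}

\section{The case of no loss}\label{s:exact}
In this section, $D$ is the closed disc $|z-c|\le\rho$, where $\rho>0$.

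\begin{theorem}\label{t:exact}
Let $n\ge1$, $f$ be analytic in a neighborhood of $D$, $f^{(n)}$ have no zeros in $D$, and
\begin{equation}\label{e:condition}
\Real\frac{(z-c)f^{(n+1)}(z)}{f^{(n)}(z)}\ge-\frac{n+1}2,\qquad z\in D.
\end{equation}
Then for every $q\in\mathcal P_n$ there are points $z_1,\dots,z_n\in D$ whose interpolation polynomial $p$ satisfies $|f-p|\le|f-q|$ on $D$ and
\begin{equation}\label{e:no loss}
\bigl\lVert\bigl(f(A)-p(A)\bigr)X\bigr\rVert\le\bigl\lVert\bigl(f(A)-q(A)\bigr)X\bigr\rVert
\end{equation}
for all $A$ with $\lVert A-c\mathbf1\rVert_{2\to2}\le\rho$, all $X$, and all unitarily invariant norms. In particular, for such $A$ and such norms, the best approximations of $f(A)$ and of $f(A)b$ are attained by interpolation at points of $D$.
\end{theorem}

We say that a function $g$ analytic in the open unit disc belongs to the class $\mathcal C_n$, $n\ge0$, if
\begin{equation*}
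g^{(n)}(z)\ne0\quad\text{and}\quad\Real\frac{zg^{(n+1)}(z)}{g^{(n)}(z)}>-\frac{n+1}2\qquad\text{for }|z|<1.
\end{equation*}
A function belongs to $\mathcal C_1$ if and only if it is univalent and has a convex image. In this case, the images of the discs $D_s=\{\,|z|\le s\,\}$, $s<1$, are also convex~\cite[\S~2.5]{Duren}. We write $g[z_1,\dots,z_k]$ for the divided difference. The following lemma belongs to the circle of Ruscheweyh's results on prestarlike functions~\cite[Ch.~2]{Ruscheweyh}; we give a direct proof.

\begin{lemma}\label{l:convex}
If $g\in\mathcal C_n$, $n\ge1$, and $|a|<1$, then the function $z\mapsto g[a,z]$ belongs to $\mathcal C_{n-1}$.
\end{lemma}

\begin{proof}
Let $u(a,z)$ be the derivative of order $n-1$ of $g[a,z]$ with respect to $z$. It is analytic in both variables. Primes will denote derivatives with respect to $z$. Differentiating $g(z)=g(a)+(z-a)g[a,z]$, we obtain
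\begin{equation}\label{e:u}
g^{(n)}=(z-a)u'+nu,\qquad g^{(n+1)}=(z-a)u''+(n+1)u'.
\end{equation}
We must prove that $u\ne0$ and that $P=zu'/u+n/2$ has a positive real part. For $z=a$ this is true, because by~\eqref{e:u}
\begin{equation}\label{e:diagonal}
u(a,a)=\frac{g^{(n)}(a)}n,\qquad P(a,a)=\frac n{n+1}\Bigl(\frac{ag^{(n+1)}(a)}{g^{(n)}(a)}+\frac{n+1}2\Bigr).
\end{equation}
Let $t\in(0,1]$ be the largest number such that both properties hold for $|a|,|z|<t$. Suppose that $t<1$.

Let $|a|\le t$. The function $u(a,\cdot)$ is not identically zero. By the Hurwitz theorem, it has no zeros in $|z|<t$, and by continuity $\Real P\ge0$ there. It has no zeros on $|z|=t$ either, since $\Real P$ would tend to $-\infty$ along the radius ending at such a zero. Thus $P$ is analytic near the set $|a|,|z|\le t$, and $\Real P\ge0$ on this set. By the maximality of $t$, the minimum of $\Real P$ on it equals zero. By the minimum principle, applied in each variable, the minimum is attained at a point $(a,z_0)$ with $|a|=|z_0|=t$. By~\eqref{e:diagonal}, $z_0\ne a$.

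We fix this $a$ and put
\begin{equation*}
S(z)=P(a,z)+\frac n2\,\frac{z+a}{z-a}.
\end{equation*}
The first formula in~\eqref{e:u} takes the form $g^{(n)}=u\,S\,(z-a)/z$. Hence $S(z_0)\ne0$ and
\begin{equation}\label{e:log derivative}
\frac{zg^{(n+1)}}{g^{(n)}}+\frac{n+1}2=P+\frac12\,\frac{z+a}{z-a}+\frac{zS'}{S}.
\end{equation}
On the circle $|z|=t$, the fraction $(z+a)/(z-a)$ is purely imaginary. So $\Real S=\Real P$ on this circle, and this function attains its minimum $0$ at $z_0$. Therefore $S(z_0)$ is purely imaginary and $z_0S'(z_0)$ is real. Consequently, all three terms on the right side of~\eqref{e:log derivative} are purely imaginary at $z_0$. This contradicts $g\in\mathcal C_n$.
\end{proof}

\begin{lemma}\label{l:least squares}
Let $g\in\mathcal C_m$, $m\ge1$, $0<s<1$, and let $\mu$ be a finite positive measure on $D_s$ whose support has at least $m$ points. Then the polynomial in $\mathcal P_m$ nearest to $g$ in $L_2(\mu)$ is unique and interpolates $g$ at $m$ points of $D_s$.
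\end{lemma}

\begin{proof}
The uniqueness follows from the assumption on the support. We fix $t\in(s,1)$. The interpolation polynomial $p$ depends continuously on the points. Let $z_1,\dots,z_m\in D_t$ minimize $\int|g-p|^2\,d\mu$. By the Newton formula,
\begin{equation*}
g(z)-p(z)=\omega(z)\bigl(\varphi(z)-\varphi(z_m)\bigr),
\end{equation*}
where $\omega(z)=\prod_{j<m}(z-z_j)$ and $\varphi(z)=g[z_1,\dots,z_{m-1},z]$. By Lemma~\ref{l:convex}, $\varphi\in\mathcal C_1$. The function $w\mapsto\int|\omega|^2|\varphi-w|^2\,d\mu$ has only one point of minimum in $\mathbb C$, namely
\begin{equation*}
w=\frac{\int\varphi\,|\omega|^2\,d\mu}{\int|\omega|^2\,d\mu}.
\end{equation*}
This point belongs to the convex set $\varphi(D_s)$. So the choice of the points implies $\varphi(z_m)=w$, and $z_m\in D_s$ because $\varphi$ is univalent. By symmetry, all $z_j$ lie in $D_s$.

The function $g-p$ is not identically zero, since $g^{(m)}\ne0$. By the Hurwitz theorem, $g-\tilde p$ has at least $m$ zeros in $D_t$ for every $\tilde p\in\mathcal P_m$ close to $p$. Thus all such $\tilde p$ took part in the minimization. Hence $p$ is a local minimum of the convex function $\tilde p\mapsto\int|g-\tilde p|^2\,d\mu$ on $\mathcal P_m$, and therefore a global one.
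\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
We may assume that $c=0$ and $\rho=1$. The left side of~\eqref{e:condition} is harmonic and vanishes at the origin, so the inequality is strict for $|z|<1$. Thus $f-q\in\mathcal C_n$.

We fix $s\in(0,1)$ and first find points in $D_s$ with $|f-p|\le|f-q|$ on $D_s$. If $f-q$ has at least $n$ zeros in $D_s$, we take $p=q$. Otherwise we write $f-q=\omega r$, where $\omega$ is the monic polynomial of degree $k<n$ formed by these zeros, and put $m=n-k$. For a function $g$ with $g(a)=0$, division by $z-a$ gives $g[a,z]$. Hence $r\in\mathcal C_m$ by Lemma~\ref{l:convex}. Let $v\in\mathcal P_m$ minimize
\begin{equation*}
\delta=\max_{D_s}|1-v/r|.
\end{equation*}
Comparison with the zero polynomial gives $\delta\le1$, and $\delta>0$ because $r^{(m)}\ne0$. The integral $\int|1-\tilde v/r|^2\,d\nu$ is convex in $\tilde v\in\mathcal P_m$ and linear in $\nu$, and the probability measures $\nu$ on $D_s$ form a weakly compact convex set. By the minimax theorem~\cite{Sion}, for some such $\nu$
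\begin{equation*}
\min_{\tilde v\in\mathcal P_m}\int|r-\tilde v|^2\,|r|^{-2}\,d\nu=\delta^2.
\end{equation*}
This minimum is attained at $v$. The support of $\nu$ has more than $m$ points, since $\delta>0$. By Lemma~\ref{l:least squares}, $r-v$ has at least $m$ zeros in $D_s$. Therefore $p=q+\omega v$ interpolates $f$ at $n$ points of $D_s$, and $|f-p|=|1-v/r|\,|f-q|\le|f-q|$ on $D_s$.

Now let $s\to1$ along a sequence for which the points converge. In the limit we obtain points in $D$ with $|f-p|\le|f-q|$ on $D$. The quotient $h=(f-p)/(f-q)$ has no poles in $D$, and $|h|\le1$ there. By the von Neumann inequality~\cite{Neumann}, $\lVert h(A)\rVert_{2\to2}\le\max_D|h|$ whenever $\lVert A\rVert_{2\to2}\le1$. This gives~\eqref{e:no loss}.
\end{proof}

For functions with non-vanishing divided differences (see~\cite{Kiryatskii} on this class), condition~\eqref{e:condition} is necessary.

\begin{theorem}\label{t:converse}
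Let $n\ge1$, $f$ be analytic in a neighborhood of $D$, and $f[z_0,\dots,z_n]\ne0$ for all $z_0,\dots,z_n\in D$. If~\eqref{e:condition} fails, then there are a diagonal matrix $A$ with the spectrum in $D$ and a vector $b$ such that the best Euclidean approximation of $f(A)b$ by the vectors $q(A)b$, $q\in\mathcal P_n$, is not attained by interpolation at points of $D$.
\end{theorem}

\begin{proof}
Let $c=0$ and $\rho=1$. By the minimum principle,~\eqref{e:condition} fails at a point $a$ with $|a|=1$. For any $z_1,\dots,z_{n-1}\in D$, the function $\varphi(z)=f[z_1,\dots,z_{n-1},z]$ is univalent in $D$. If all $z_j$ equal $a$, then
\begin{equation*}
\Real\Bigl(1+\frac{a\varphi''(a)}{\varphi'(a)}\Bigr)=\Real\Bigl(1+\frac{2af^{(n+1)}(a)}{(n+1)f^{(n)}(a)}\Bigr)<0.
\end{equation*}
The left side remains negative for distinct interior points $z_1,\dots,z_{n-1}$ close to $a$, which we now fix. Then $\varphi(D)$ is not convex. So there are two further interior points $\lambda_1,\lambda_2$ and $\theta\in(0,1)$ such that
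\begin{equation*}
w=\theta\varphi(\lambda_1)+(1-\theta)\varphi(\lambda_2)\notin\varphi(D).
\end{equation*}
We put $\omega(z)=\prod_{j<n}(z-z_j)$, $A=\diag(z_1,\dots,z_{n-1},\lambda_1,\lambda_2)$, and
\begin{equation*}
b=\bigl(M,\dots,M,\ \sqrt\theta/\omega(\lambda_1),\ \sqrt{1-\theta}/\omega(\lambda_2)\bigr)^T,\qquad M\ge1.
\end{equation*}
The best polynomial $q_M\in\mathcal P_n$ is unique. The polynomials $q\in\mathcal P_n$ that agree with $f$ at $z_1,\dots,z_{n-1}$ are those for which $f-q=\omega\,(\varphi-w')$ with a constant $w'$. Their error does not depend on $M$, and it is minimal only for $w'=w$. Comparison with them shows that the polynomials $q_M$ are bounded and that $f-q_M\to\omega\,(\varphi-w)$ as $M\to\infty$. The limit has exactly $n-1$ zeros in $D$, none of them on the boundary. The same is true for $f-q_M$ if $M$ is large.
\end{proof}

In the corollaries below, the norm is unitarily invariant.

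\begin{corollary}\label{c:powers}
Let $A+A^*$ be positive definite, $n\ge1$, and let $f(z)=\log z$, or $f(z)=z^\alpha$ with $-1\le\alpha\le n$, $\alpha\notin\{0,\dots,n-1\}$. Then the best approximations of $f(A)$ and of $f(A)b$ by polynomials from $\mathcal P_n$ are attained by interpolation at points of the open right half-plane.
\end{corollary}

\begin{proof}
For large $c>0$ we have $\lVert A-c\mathbf1\rVert_{2\to2}\le\rho$ with some $\rho\in(0,c)$. In the corresponding disc $D$, $\Real\frac{z-c}z<\frac12$. Besides, $f^{(n+1)}(z)/f^{(n)}(z)=-(n-\alpha)/z$, where $\alpha=0$ for the logarithm. Since $0\le n-\alpha\le n+1$, condition~\eqref{e:condition} holds.
\end{proof}

For the exponential we also obtain a two-sided estimate of the best approximation. We put $\tau_n(A)=\min\lVert\Omega(A)\rVert$, where $\Omega$ runs over all monic polynomials of degree $n$.

\begin{corollary}\label{c:exp}
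Let $f(z)=e^z$, $0<\rho\le(n+1)/2$, and $\lVert A\rVert_{2\to2}\le\rho$. Then the best approximations of $e^A$ and of $e^Ab$ by polynomials from $\mathcal P_n$ are attained by interpolation at points of the disc $|z|\le\rho$, and
\begin{equation}\label{e:two-sided}
e^{-2\rho}\,\frac{\tau_n(A)}{n!}\le E_n(f,A)\le e^{\rho}\,\frac{\tau_n(A)}{n!}.
\end{equation}
The points of this disc that minimize the right side of~\eqref{e:KK} give an error at most $e^{3\rho}E_n(f,A)$.
\end{corollary}

\begin{proof}
Condition~\eqref{e:condition} reads $\Real z\ge-(n+1)/2$, so the first assertion follows from Theorem~\ref{t:exact}.

Let $\rho_0=(n+1)/2$ and $|z_1|,\dots,|z_n|<\rho_0$. By Lemma~\ref{l:convex}, applied $n$ times after a dilation, the function $g(z)=f[z_1,\dots,z_n,z]$ has no zeros in $|z|<\rho_0$ and satisfies $\Real(1+2zg'/g)>0$ there. The Harnack inequality gives $\Real(zg'/g)\ge-|z|/(\rho_0+|z|)$. Integrating along the radius, we obtain $|g(z)|\ge|g(0)|/(1+|z|/\rho_0)$. We use this for each argument of the divided difference in turn. By continuity, the result extends to the closed disc:
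\begin{equation}\label{e:lower}
\bigl|f[z_0,\dots,z_n]\bigr|\ge\frac1{n!}\Bigl(1+\frac\rho{\rho_0}\Bigr)^{-n-1}\ge\frac{e^{-2\rho}}{n!},\qquad|z_j|\le\rho.
\end{equation}
For the optimal points we have $f(A)-p(A)=g(A)\Omega(A)$. By~\eqref{e:lower} and the von Neumann inequality, $\lVert g(A)^{-1}\rVert_{2\to2}\le n!\,e^{2\rho}$. This proves the left inequality in~\eqref{e:two-sided}.

By Theorem~\ref{t:exact} for the function $z^n$, the value $\tau_n(A)$ is attained by a polynomial $\Omega$ with zeros in $|z|\le\rho$. For these points, the right side of~\eqref{e:KK} is at most $e^\rho\tau_n(A)/n!$. This proves the remaining assertions.
\end{proof}

\begin{remark}\label{r:radius}
The bound $(n+1)/2$ in the first assertion of Corollary~\ref{c:exp} cannot be increased. By~\eqref{e:lower} and compactness, the $n$-th divided differences of $e^z$ do not vanish in a slightly larger disc. Condition~\eqref{e:condition} fails in that disc, so Theorem~\ref{t:converse} applies.
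\end{remark}

\section{Examples}\label{s:examples}
Let us discuss what cannot be improved in Theorem~\ref{t:main}. We use the spectral norm.

\begin{example}\label{ex:not exact}
The constant cannot be replaced by $1$, even if the points are arbitrary. Let $n=1$, $f(z)=e^z$, and $A=\diag(i\pi/2,-i\pi/2)$. Then $e^A=\diag(i,-i)$. The only constant of best approximation is $0$, and it is not a value of $f$.
\end{example}

\begin{example}\label{ex:depends}
The points cannot be taken in the convex hull of the spectrum, and they cannot be chosen independently of $f$. Let $n=2$, $0<t<1$, and
\begin{equation*}
A=\begin{pmatrix}0&t&1\\0&0&t\\0&0&0\end{pmatrix},\qquad\lVert A\rVert\le2.
\end{equation*}
For $f(z)=z^2$, the points $z_1=z_2=0$ give the error $\lVert A^2\rVert=t^2$, whereas $E_2(f,A)\le\lVert A^2-t^2A\rVert=t^3$. The ratio is unbounded as $t\to0$. On the other hand, for $f(z)=z^3$ we have $E_2(f,A)=0$. The interpolation error vanishes only if $p=0$, i.e., only for the points $z_1=z_2=0$.
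\end{example}

\begin{example}\label{ex:R=1}
The enlargement of $K$ is necessary. Let $K$ be the unit disc, $\lambda_0,\dots,\lambda_n$ be the roots of unity of degree $n+1$, and $A=\diag(\lambda_0,\dots,\lambda_n)$. We take a polynomial $H$ with $e^{H(\lambda_j)}=\overline{\lambda_j}$ for all $j$ and put
\begin{equation*}
f_M(z)=e^{H(z)}\bigl(1+M(1-z^{n+1})\bigr).
\end{equation*}
Then $f_M(A)=A^*$, so $E_n(f_M,A)\le1$. Let $L<n+1$. We claim that for large $M$ every interpolation polynomial of $f_M$ with $n$ points in $|z|\le1+M^{-2}$ has an error greater than $L$.

Suppose that for a sequence $M\to\infty$ there are such polynomials $p_M$ with errors at most $L$. They are bounded at the points $\lambda_j$, so we may assume that $p_M\to p\in\mathcal P_n$. The functions $(f_M-p_M)/M$ converge locally uniformly to $e^H(1-z^{n+1})$, whose zeros are simple. By the Hurwitz theorem, after passing to a subsequence, the points of interpolation tend to $n$ distinct roots $\lambda_j$. At each point of interpolation
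\begin{equation*}
\Real\bigl(e^{-H}p_M\bigr)=1+M\Real(1-z^{n+1})\ge1-O(1/M).
\end{equation*}
Hence $\Real\lambda_jp(\lambda_j)\ge1$ for $n$ values of $j$. But $\sum_{j=0}^n\lambda_jp(\lambda_j)=0$, because $\deg p<n$. So $\Real\lambda_kp(\lambda_k)\le-n$ for the remaining index $k$, and
\begin{equation*}
L\ge\bigl|\overline{\lambda_k}-p(\lambda_k)\bigr|=|1-\lambda_kp(\lambda_k)|\ge n+1.
\end{equation*}
This is a contradiction.

Thus the factor $n+1$ for normal matrices in Remark~\ref{r:R=1} is sharp. Moreover, any constant in Theorem~\ref{t:main} that is independent of $n$ must tend to infinity as $R\to1$. We have not determined the exact rate of this growth.
\end{example}

\begin{thebibliography}{99}

\bibitem{Amsel}
N.~Amsel, T.~Chen, A.~Greenbaum, C.~Musco, and C.~Musco, \emph{Nearly optimal approximation of matrix functions by the Lanczos method}, Advances in Neural Information Processing Systems \textbf{37} (2024); arXiv:2303.03358.

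\bibitem{Beckermann05}
B.~Beckermann, \emph{Image num\'erique, GMRES et polyn\^omes de Faber}, C. R. Math. Acad. Sci. Paris \textbf{340} (2005), 855--860.

\bibitem{Beckermann-Reichel}
B.~Beckermann and L.~Reichel, \emph{Error estimates and evaluation of matrix functions via the Faber transform}, SIAM J. Numer. Anal. \textbf{47} (2009), 3849--3883.

\bibitem{Chen-Persson}
T.~Chen and D.~Persson, \emph{Optimal near-optimality bounds for the Lanczos method for matrix functions}, arXiv:2608.07160, 2026.

\bibitem{Crouzeix-Palencia}
M.~Crouzeix and C.~Palencia, \emph{The numerical range is a $(1+\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl. \textbf{38} (2017), 649--655.

\bibitem{Derezinski-Warmuth}
M.~Derezi\'nski and M.~K. Warmuth, \emph{Reverse iterative volume sampling for linear regression}, J. Mach. Learn. Res. \textbf{19} (2018), no.~23, 1--39.

\bibitem{Duren}
P.~L. Duren, \emph{Univalent functions}, Springer, New York, 1983.

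\bibitem{Ermakov-Zolotukhin}
S.~M. Ermakov and V.~G. Zolotukhin, \emph{Polynomial approximations and the Monte-Carlo method}, Theory Probab. Appl. \textbf{5} (1960), 428--431.

\bibitem{Fejer}
L.~Fej\'er, \emph{\"Uber die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen}, Math. Ann. \textbf{85} (1922), 41--48.

\bibitem{Gautier}
G.~Gautier, R.~Bardenet, and M.~Valko, \emph{On two ways to use determinantal point processes for Monte Carlo integration}, Advances in Neural Information Processing Systems \textbf{32} (2019).

\bibitem{Greenbaum-Trefethen}
A.~Greenbaum and L.~N. Trefethen, \emph{GMRES/CR and Arnoldi/Lanczos as matrix approximation problems}, SIAM J. Sci. Comput. \textbf{15} (1994), 359--368.

\bibitem{Higham08}
N.~J. Higham, \emph{Functions of matrices: theory and computation}, SIAM, Philadelphia, PA, 2008.

\bibitem{Kiryatskii}
E.~G. Kir'yatski\u{\i}, \emph{Some properties of functions with nonzero order $n$ divided difference}, Siberian Math. J. \textbf{53} (2012), 477--489.

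\bibitem{KK}
V.~G. Kurbatov and I.~V. Kurbatova, \emph{An estimate of approximation of a matrix-valued function by an interpolation polynomial}, arXiv:1812.01358, 2018.

\bibitem{Liesen-Tichy}
J.~Liesen and P.~Tich\'y, \emph{On best approximations of polynomials in matrices in the matrix 2-norm}, SIAM J. Matrix Anal. Appl. \textbf{31} (2009), 853--863.

\bibitem{Moret-Novati}
I.~Moret and P.~Novati, \emph{An interpolatory approximation of the matrix exponential based on Faber polynomials}, J. Comput. Appl. Math. \textbf{131} (2001), 361--380.

\bibitem{Motzkin-Walsh}
T.~S. Motzkin and J.~L. Walsh, \emph{Polynomials of best approximation on an interval}, Proc. Nat. Acad. Sci. U.S.A. \textbf{45} (1959), 1523--1528.

\bibitem{Neumann}
J.~von Neumann, \emph{Eine Spektraltheorie f\"ur allgemeine Operatoren eines unit\"aren Raumes}, Math. Nachr. \textbf{4} (1951), 258--281.

\bibitem{Ruscheweyh}
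S.~Ruscheweyh, \emph{Convolutions in geometric function theory}, Presses de l'Universit\'e de Montr\'eal, Montreal, 1982.

\bibitem{Saad92}
Y.~Saad, \emph{Analysis of some Krylov subspace approximations to the matrix exponential operator}, SIAM J. Numer. Anal. \textbf{29} (1992), 209--228.

\bibitem{Schweitzer}
M.~Schweitzer, \emph{Near instance optimality of the Lanczos method for Stieltjes and related matrix functions}, arXiv:2503.04427, 2025.

\bibitem{Sion}
M.~Sion, \emph{On general minimax theorems}, Pacific J. Math. \textbf{8} (1958), 171--176.

\bibitem{Suetin}
P.~K. Suetin, \emph{Series of Faber polynomials}, Gordon and Breach, Amsterdam, 1998.

\end{thebibliography}
\end{document}
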